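# A Short Proof of the Characterization Theorem for Least-Squares Approximation with Restricted Range

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper concerns the problem

$$\underset{h\in H}{\text{minimize}}\int_{A_2}w(f-h)^2\quad\text{subject to}\quad v\leqslant h\leqslant u\ \text{ on }A_1,$$

in which $A_1$ is compact, the data are continuous, $w>0$, $v<u$, and $H$ is spanned by $n$ functions forming a complete Chebyshev system on $A_1$. Levasseur and Lewis [8, Theorem 2] showed that the solution is characterized by the normal equations, modified by signed multipliers at no more than $n$ points of contact with $u$ or $v$. They do not assume that any member of $H$ lies strictly between $v$ and $u$.

Their proof applies Kuhn–Tucker theory and Carathéodory's theorem on finite subsets of $A_1$, shows that the discrete solutions converge, and then follows the multipliers as contact points coalesce. They report related characterizations by Evans and Cantoni [3], which we know only through [8], and mention Gehner's optimization approach [4] as an alternative.

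The shortest argument we know by established methods passes through John's multiplier rule [6]; see also [5]. That rule is usually derived from a separation theorem, the compactness of a convex hull, and Carathéodory's theorem. It allows the multiplier of the objective to vanish. This can happen in the present problem, so a further argument is needed for that case.

We prove the theorem, under the hypotheses of [8], from one compactness lemma and one nearest-point calculation. We approximate the residual vector of the normal equations as closely as possible by a nonnegative combination of *at most $n$* nearly active constraint vectors. If $n$ vectors are used, the error is orthogonal to a basis and vanishes. If fewer are used, there is room for one more. This forces the error to be a feasible direction, and optimality makes it vanish again. No multiplier rule, separation theorem, Carathéodory reduction or discretization is used, and problems without a strictly feasible function need no separate treatment. The same proof applies in $L_q$ for $1<q<\infty$.

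The individual devices have precedents. Nearest points give well-known proofs of Farkas' lemma [2, 7], and the normalization in Lemma 1 is a usual way of showing that a cone is closed; cf. [7]. Minimizing a distance over a limited number of generators and then filling an unused place is the idea of Bárány's proof of the colorful Carathéodory theorem [1]. Nearly active constraints appear in Zoutendijk's methods of feasible directions [9]. The Chebyshev condition is already used in [8] to keep multipliers bounded. Our contribution is to combine these devices into a direct proof.

## 2. THE CHARACTERIZATION THEOREM

The hypotheses are those of [8], with the same numbering.

$H_1$: $A_1\subset\mathbb R$ is compact, and $A_2$ is a union of finitely many compact intervals.

$H_2$: $f:A_1\cup A_2\to\mathbb R$ is continuous.

$H_3$: $v,u:A_1\to\mathbb R$ are continuous and $v<u$.

$H_4$: $h_1,\dots,h_n:A_1\cup A_2\to\mathbb R$ are continuous and are linearly independent on $A_2$. Their real span is $H$.

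$H_5$: $w:A_2\to(0,\infty)$ is continuous.

$H_6$: Some $h\in H$ is *feasible*, that is, satisfies $v\leqslant h\leqslant u$ on $A_1$.

$H_7$: $\det(h_j(t_i))_{i,j=1}^k\neq0$ whenever $1\leqslant k\leqslant n$ and $t_1,\dots,t_k\in A_1$ are distinct.

Put $Q(h)=\int_{A_2}w(f-h)^2$. For $B\subseteq A_1$, let $R_B$ be the problem of minimizing $Q$ over those $h\in H$ with $v\leqslant h\leqslant u$ on $B$.

Fix a feasible $h^*$, and define vectors in Euclidean $\mathbb R^n$ by

$$x(t)=(h_1(t),\dots,h_n(t)),\qquad b=\int_{A_2}w(t)\,(f(t)-h^*(t))\,x(t)\,dt.$$

The members of $H$ are the functions $a\cdot x$ with $a\in\mathbb R^n$, and expanding the square gives

$$Q(h^*+a\cdot x)-Q(h^*)=-2\,a\cdot b+\int_{A_2}w\,(a\cdot x)^2.\tag{2.1}$$

Choose $\delta_0>0$ with $u-v>2\delta_0$ on $A_1$. For $0\leqslant\delta\leqslant\delta_0$, and with $t$ ranging over $A_1$, let

$$S_\delta=\{x(t):u(t)-h^*(t)\leqslant\delta\}\ \cup\ \{-x(t):h^*(t)-v(t)\leqslant\delta\},$$

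$$C_\delta=\Big\{\sum_{i=1}^k\lambda_is_i:\ 0\leqslant k\leqslant n,\ \lambda_i\geqslant0,\ s_i\in S_\delta\Big\}.$$

Empty sums are zero, so $0\in C_\delta$. We shall not need to know that $C_\delta$ is convex.

Call such a sum *reduced* if the $s_i$ are distinct and the $\lambda_i$ are positive. Any sum becomes reduced when equal vectors are collected and zero coefficients are dropped. By the choice of $\delta_0$, each $t$ contributes at most one vector to $S_\delta$, so distinct vectors come from distinct points. Hence, by $H_7$, *the vectors in a reduced sum are linearly independent.*

**LEMMA 1.** *Assume $H_1$–$H_7$. If $\delta_m\to\delta$ in $[0,\delta_0]$, $p_m\in C_{\delta_m}$ and $p_m\to p$, then $p\in C_\delta$. In particular, each $C_\delta$ is closed.*

*Proof.* We may suppose that $p$ and all the $p_m$ are nonzero. Write $p_m=r_my_m$, where $r_m>0$ and $y_m$ is a convex combination of $n$ vectors $\pm x(t)$ of $S_{\delta_m}$, repetitions being allowed. Pass to a subsequence along which the $n$ signs are constant and the $n$ weights and $n$ points converge. By continuity, $y_m$ tends to a convex combination $y$ of $n$ vectors of $S_\delta$. The reduced form of this combination is not empty, so $y\neq0$. Therefore $r_m=\|p_m\|/\|y_m\|$ converges to some $r$, and $p=ry\in C_\delta$. ∎

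**THEOREM 1** (Characterization; Levasseur and Lewis). *Assume $H_1$–$H_7$. A function $h^*\in H$ solves $R_{A_1}$ if and only if*

(a) *$v\leqslant h^*\leqslant u$ on $A_1$, and*

(b) *for some $k$ with $0\leqslant k\leqslant n$ there are distinct $t_1,\dots,t_k\in A_1$ and real $\sigma_1,\dots,\sigma_k$ such that*

  (i) *$h^*(t_i)\in\{u(t_i),v(t_i)\}$ for each $i$,*

  (ii) *$\sigma_i>0$ if $h^*(t_i)=u(t_i)$, and $\sigma_i<0$ if $h^*(t_i)=v(t_i)$,*

  (iii) *$\displaystyle\int_{A_2}w(f-h^*)h_j=\sum_{i=1}^k\sigma_ih_j(t_i)$ for $j=1,\dots,n$.*

*Moreover,* (b) *holds with $k=0$ exactly when $h^*$ minimizes $Q$ over all of $H$.*

*Proof.* Condition (iii) says that $b=\sum_i\sigma_ix(t_i)$. Identity (2.1), which does not require feasibility, shows that $h^*$ minimizes $Q$ over $H$ exactly when $b=0$. This is the last assertion.

($\Rightarrow$) Let $h^*$ solve $R_{A_1}$, so that (a) holds. Fix $\delta\in(0,\delta_0]$. Since $C_\delta$ is closed and nonempty, it contains a point $p$ nearest to $b$. Write $p=\sum_{i=1}^k\lambda_is_i$ in reduced form and put $d=b-p$. We claim that $d=0$.

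Whenever $p+\tau s\in C_\delta$, the choice of $p$ gives

$$0\leqslant\|d-\tau s\|^2-\|d\|^2=-2\tau\,d\cdot s+\tau^2\|s\|^2.\tag{2.2}$$

For $s=s_i$, small $\tau$ of either sign are allowed, so $d\cdot s_i=0$. Consequently $d\cdot p=0$ and $d\cdot b=\|d\|^2$.

If $k=n$, the $s_i$ form a basis of $\mathbb R^n$, and $d=0$.

If $k<n$, one more term may be added to $p$. Thus (2.2) holds for all $s\in S_\delta$ and $\tau>0$, which gives $d\cdot s\leqslant0$ on $S_\delta$. In terms of $g=d\cdot x\in H$, this says that

$$g\leqslant0\ \text{ where }\ u-h^*\leqslant\delta,\qquad g\geqslant0\ \text{ where }\ h^*-v\leqslant\delta.$$

Every other constraint has slack greater than $\delta$. So $h^*+\eta g$ is feasible whenever $\eta>0$ is small enough that $\eta|g|\leqslant\delta$ on $A_1$. By (2.1) and the optimality of $h^*$,

$$0\leqslant-2\eta\|d\|^2+\eta^2\int_{A_2}wg^2$$

for all such $\eta$, and again $d=0$.

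Thus $b\in C_\delta$ for every $\delta\in(0,\delta_0]$, and Lemma 1 gives $b\in C_0$. Write $b=\sum_{i=1}^k\lambda_is_i$ as a reduced sum from $S_0$, with $k\leqslant n$. By (a), either $s_i=x(t_i)$ with $h^*(t_i)=u(t_i)$, or $s_i=-x(t_i)$ with $h^*(t_i)=v(t_i)$, and the $t_i$ are distinct. Taking $\sigma_i=\lambda_i$ in the first case and $\sigma_i=-\lambda_i$ in the second yields (b).

($\Leftarrow$) Suppose that (a) and (b) hold, and let $h=h^*+a\cdot x$ be feasible. By (i)–(iii),

$$a\cdot b=\sum_{i=1}^k\sigma_i\,(h(t_i)-h^*(t_i))\leqslant0.$$

Hence $Q(h)\geqslant Q(h^*)$ by (2.1). ∎

The hypotheses do admit problems with no strictly feasible function. Take $A_1=A_2=[-1,1]$, $x(t)=(1,t)$, $v(t)=t^2-1$ and $u(t)=t^2$. A feasible $h$ satisfies $h(\pm1)\geqslant0\geqslant h(0)$, so $h=0$. The relation $x(0)-\frac12x(-1)-\frac12x(1)=0$ then satisfies John's rule with multiplier zero on the objective, whatever $f$ may be. The proof above covers this example without change.

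The reduction to finitely many constraints in [8, Corollary 1] can be read off from the proof.

**COROLLARY 1.** *Assume $H_1$–$H_7$. If $h^*$ solves $R_{A_1}$, then it solves $R_T$ for some $T\subseteq A_1$ with at most $n$ points.*

*Proof.* Take $T=\{t_1,\dots,t_k\}$ from (b). The proof of ($\Leftarrow$) uses the constraints on $h$ only at these points. ∎

Finally, the exponent $2$ plays no special role. For even integers $q$, the next result is [8, Theorem 3].

**THEOREM 2.** *Assume $H_1$–$H_7$ and let $1<q<\infty$. Theorem 1 remains true for $Q(h)=\int_{A_2}w|f-h|^q$, provided that $f-h^*$ in* (iii) *is replaced by $|f-h^*|^{q-1}\operatorname{sgn}(f-h^*)$.*

*Proof.* Make the same replacement in the definition of $b$. The function $a\mapsto Q(h^*+a\cdot x)$ is convex and differentiable, with gradient $-qb$ at $a=0$. Hence

$$Q(h^*+a\cdot x)-Q(h^*)=-q\,a\cdot b+\rho(a),$$

where $\rho\geqslant0$ and $\rho(a)=o(\|a\|)$ as $a\to0$. These are the only properties of the last term of (2.1) used in the proof of Theorem 1, so that proof applies with this identity in place of (2.1). ∎
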